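# A Duality-Free Consistency Proof for Best Subset SDF Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bakshi, Christensen, Crosby, and Gao (2025) estimate a sparse linear stochastic discount factor (SDF) by minimizing its absolute or squared distance from the SDFs that price a set of assets within their bid-ask spreads. We give a short proof of their consistency theorem that uses no duality theory. The main step reads the sample solution at a randomly drawn date and applies Jensen's inequality. With stationary ergodic data, finite second moments, bounded loadings, and a constraint qualification, the estimator asymptotically attains the smallest population distance. The loadings are consistent if the population minimizer is unique. The selected subset is consistent if that minimizer also uses the full allowance of factors. This last condition is implicit in the original proof, and we show that it cannot be dropped.

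Keywords: Asset pricing, best subset selection, consistency, Hansen–Jagannathan distance

## 1 Introduction

A natural way to choose among factor models is to ask which one lies closest to an SDF that prices the test assets. Bakshi, Christensen, Crosby, and Gao (2025), henceforth BCCG, turn this idea into a mixed-integer program. Their Theorem 1 states that its solution is consistent.

The difficulty in that theorem is that the sample program chooses one SDF value for every date, so its dimension grows with the sample. Why can it not overfit? BCCG answer by converting the population and sample programs into finite-dimensional duals. This paper answers without leaving the original programs.

**Reading the sample at a random date.** Solve the sample program, draw a date uniformly at random, and record the state and the SDF value at that date. By stationarity, the recorded state has the population distribution. The pricing constraints are linear, so the conditional mean of the recorded SDF value given the state satisfies them in the population. By Jensen's inequality, its distance from the model is at most the expected sample distance. Apart from a small correction for exceptional samples, the sample distance therefore cannot be too small on average. The ergodic theorem shows that it is rarely too large, and the two facts together force it to converge.

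**Scope.** We assume stationary ergodic data with finite second moments, bounded loadings, and a constraint qualification implied by that of BCCG. One argument covers both the absolute and the squared distance, and zero spreads need no separate treatment. As in BCCG, consistency of the loadings requires a unique population minimizer. Exact recovery of the subset also requires that minimizer to contain as many factors as are allowed. BCCG use this condition without listing it, and their selection statement is false without it (Section 2.4).

**Related work.** The closest work is BCCG. We keep two of their ideas: mixing finitely many population SDFs to obtain a feasible sample SDF, and passing to uniform convergence by a Lipschitz bound. The final step is the usual argument for extremum estimators (Newey and McFadden, 1994). For the squared distance of Hansen and Jagannathan (1997), consistency with market frictions goes back to Hansen, Heaton, and Luttmer (1995), who also work with the dual.

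For fixed loadings, the sample program is a resource allocation problem of the kind studied under independent sampling by Arrow and Radner (1979), Artstein and Hart (1981), and Hart (1981). Bounding an expected hindsight optimum by an averaged problem through Jensen's inequality is classical in stochastic programming (Madansky, 1960), and it underlies the fluid bounds of revenue management (Gallego and van Ryzin, 1994). The random date is the time-sharing variable of information theory (Cover and Thomas, 2006, Chapter 15). Our contribution is to show that these devices can replace all of the duality in BCCG's theorem. The proof invokes no result from the works just cited.

Section 2 sets out the estimator and the results, and Section 3 concludes. Appendix A contains the assumptions and proofs.

## 2 Setting and Results

### 2.1 Model and Distance Measures

The state at date $t$ is $s_t$. It determines a vector $\mathbf f_t$ of $K_{\text{factor}}$ factors, a vector $\mathbf R_t$ of $K_{\text{asset}}$ scaled gross returns, and a vector $\mathbf c_t\ge \mathbf 0$ of proportional half-spreads. The first asset is risk free and has no spread, so $R_{1,t}=1$ and $c_{1,t}=0$. SDFs are scaled to have mean one.

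We write $\mathbb E$ for expectation and $\hat{\mathbb E}$ for the average over dates $t=1,\ldots,T$. Absolute values and inequalities of vectors are taken entry by entry. Let $L^2_+$ be the set of nonnegative square-integrable functions of the state.[^1]

Fix $\mathsf q\in\{1,2\}$. For loadings $\boldsymbol\eta$, the population and sample distance measures are

$$
Q(\boldsymbol\eta)=\inf\Big\{\mathbb E|n-\mathbf f'\boldsymbol\eta|^{\mathsf q}:\ n\in L^2_+,\ \big|\mathbb E[n\mathbf R]-\mathbf 1\big|\le \mathbb E\mathbf c\Big\},
\tag{1}
$$

$$
Q_T(\boldsymbol\eta)=\inf\Big\{\hat{\mathbb E}|n-\mathbf f'\boldsymbol\eta|^{\mathsf q}:\ n\in \mathbb R^T_+,\ \big|\hat{\mathbb E}[n\mathbf R]-\mathbf 1\big|\le \hat{\mathbb E}\mathbf c\Big\},
\tag{2}
$$

with $\inf\emptyset=+\infty$. The risk-free constraint in (2) reads $\hat{\mathbb E}n=1$. Hence the feasible set is a compact subset of $[0,T]^T$, and the infimum is attained whenever that set is nonempty.

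[^1]: Allowing other random variables would not change (1). Conditioning $n$ on the state preserves $\mathbb E[n\mathbf R]$ and does not increase the objective.

### 2.2 Best Subset Selection

Fix an allowance $k_{\max}\le K_{\text{factor}}$ and a bound $\mathsf b>0$. After its slack variables and SDF values are minimized out, Problem 1 of BCCG takes the following form.

**Problem 1 (Best Subset Selection)**

$$
\min_{\boldsymbol\eta,\boldsymbol\chi}\ Q_T(\boldsymbol\eta)\quad\text{subject to}\quad \boldsymbol\chi\in\{0,1\}^{K_{\text{factor}}},\quad |\boldsymbol\eta|\le\mathsf b\boldsymbol\chi,\quad \textstyle\sum_k\chi_k\le k_{\max}.
$$

Let $(\hat{\boldsymbol\eta},\hat{\boldsymbol\chi})$ be any measurable choice of solution, defined arbitrarily when (2) is infeasible. The permitted loadings form a compact set $H$, consisting of the vectors in $[-\mathsf b,\mathsf b]^{K_{\text{factor}}}$ with at most $k_{\max}$ nonzero entries.

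Let $\boldsymbol\eta^\star$ minimize $Q$ over $H$, and let $\boldsymbol\chi^\star$ indicate its nonzero entries. BCCG's sparse population minimizer is such an $\boldsymbol\eta^\star$ once $\mathsf b$ is large enough for $H$ to contain it, as their argument also requires.

### 2.3 Consistency of the Loadings and the Selected Factors

The following is BCCG's Theorem 1, with the condition for exact selection made explicit.

**Theorem 1** *Let $\mathsf q\in\{1,2\}$. Suppose that Assumption 1 (stationarity, ergodicity, and second moments) and Assumption 2 (a constraint qualification) of Appendix A hold. Then (2) is feasible with probability tending to one, and the following hold for every $\epsilon>0$ as $T\to\infty$.*

*(i) $\Pr\big(Q(\hat{\boldsymbol\eta})>Q(\boldsymbol\eta^\star)+\epsilon\big)\to0$.*

*(ii) If $\boldsymbol\eta^\star$ is the only minimizer of $Q$ over $H$, then $\Pr(\|\hat{\boldsymbol\eta}-\boldsymbol\eta^\star\|>\epsilon)\to0$ and $\Pr(\hat{\boldsymbol\chi}\ge\boldsymbol\chi^\star)\to1$.*

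*(iii) If, in addition, $\boldsymbol\eta^\star$ has $k_{\max}$ nonzero entries, then $\Pr(\hat{\boldsymbol\chi}=\boldsymbol\chi^\star)\to1$.*

In words, the estimated model prices as well as the best sparse model in the limit. Under uniqueness, no relevant factor is missed and any superfluous loading vanishes. Taking $k_{\max}=K_{\text{factor}}$ in (i) and (ii) also gives BCCG's Theorem 2 on dense models. The proof is in Appendix A.2.

### 2.4 Exact Selection Needs a Binding Allowance

BCCG's proof uses the statement that every other subset of at most $k_{\max}$ factors does strictly worse than the best one. This requires the condition in (iii), since otherwise a factor can be added with a zero loading.

The condition is also necessary if exact selection is to hold for every choice of solution. Without it, whenever $(\hat{\boldsymbol\eta},\boldsymbol\chi^\star)$ solves Problem 1, switching on one more indicator gives another solution. Nor can a tie-breaking rule repair the statement in general.

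**Proposition 1** *For $\mathsf q=2$, there is an i.i.d. three-state economy that satisfies BCCG's assumptions and has a unique minimizer $\boldsymbol\eta^\star$ with fewer than $k_{\max}$ nonzero entries, in which $\Pr(\hat{\boldsymbol\chi}=\boldsymbol\chi^\star)\to0$ for every choice of solution.*

The example is in Appendix A.3.

### 2.5 Advantages of the Argument

BCCG's proof starts from a dual representation (their Lemma 2). That lemma rests on an infinite-dimensional strong duality theorem and on a theorem for interchanging minimization and expectation. They derive population and sample versions of the dual, prove consistency for dense models through five claims, and then divide the sparse problem by support. The dual formula depends on $\mathsf q$, and the proof is written out for $\mathsf q=1$ with positive spreads on the risky assets.

The proof below has no multipliers, no dual formula, and no division by support. Its main tools are the ergodic theorem, the inequalities of Jensen and Markov, and the continuity of finite convex functions. It never solves either program, so the two values of $\mathsf q$ are handled together.

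## 3 Conclusion

Consistency of the best subset estimator rests on a comparison between two programs. Population SDFs can be mixed to fit the sample constraints, and sample SDFs can be averaged to fit the population constraints. Under the assumptions of Theorem 1, these two operations show that the sample distance converges to the population distance. The remaining conclusions follow from compactness and the stated identification conditions.

## Appendix A Assumptions and Proofs

### A.1 Regularity Conditions

The first condition is BCCG's Assumption 2.

**Assumption 1** *The process $(s_t)$ is stationary and ergodic, and $\mathbf f_t$, $\mathbf R_t$, and $\mathbf c_t$ are square-integrable measurable functions of $s_t$.*

The second says that an admissible SDF still exists after a small shift in prices.

**Assumption 2** *For every $\mathbf x$ in some neighborhood of the origin in $\mathbb R^{K_{\text{asset}}}$, there is an $n\in L^2_+$ with $|\mathbb E[n\mathbf R]-\mathbf 1-\mathbf x|\le\mathbb E\mathbf c$.*

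This is implied by BCCG's Assumption 3. Let a check mark delete the risk-free entry of a vector. Their assumption is that the origin is interior to

$$
\big\{\big(\mathbb En-1,\ \ \mathbb E[n\check{\mathbf R}]-\mathbf 1-\mathbb E\check{\mathbf c}+\mathbf u,\ \ \mathbf 1-\mathbb E\check{\mathbf c}-\mathbb E[n\check{\mathbf R}]+\mathbf w\big):\ n\in L^2_+,\ \mathbf u,\mathbf w\ge\mathbf 0\big\}.
$$

For small $\mathbf x$, this set then contains $(x_1,\check{\mathbf x},-\check{\mathbf x})$, and the corresponding $n$ satisfies the inequality in Assumption 2.

### A.2 Consistency

**Notation:** We write wpa1 for an event whose probability tends to one, $\mathbb I[G]$ for the indicator of $G$, and $\mathbb E[X;G]$ for the integral of $X$ over $G$. We use two textbook results. By the ergodic theorem, $\hat{\mathbb E}g\to\mathbb Eg$ almost surely for every integrable function $g$ of the state. A convex function on $\mathbb R^d$ that is finite near a point is continuous at that point (Rockafellar, 1970, Theorem 10.1).

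**Proof of Theorem 1.** For the first two claims, fix $\boldsymbol\eta$ and write $y=\mathbf f'\boldsymbol\eta$, $Q=Q(\boldsymbol\eta)$, $Q_T=Q_T(\boldsymbol\eta)$, and $d=K_{\text{asset}}$. For $\mathbf x\in\mathbb R^d$, let

$$
v(\mathbf x)=\inf\Big\{\mathbb E|n-y|^{\mathsf q}:\ n\in L^2_+,\ \big|\mathbb E[n\mathbf R]-\mathbf 1-\mathbf x\big|\le\mathbb E\mathbf c\Big\}.
$$

Define $v_T(\mathbf x)$ in the same way from (2), so that $v(\mathbf 0)=Q$ and $v_T(\mathbf 0)=Q_T$. Both functions are convex, because the objective is convex in $n$ and the constraints are convex in $(n,\mathbf x)$. By Assumption 2, $v$ is finite near the origin, so it is continuous there.

**Claim 1:** For every $\epsilon>0$, we have $Q_T<Q+\epsilon$ wpa1. In particular, (2) is feasible wpa1.

*Proof of Claim 1:* Choose $\delta>0$ so that $v(\delta\boldsymbol\sigma)<Q+\epsilon$ for every sign vector $\boldsymbol\sigma\in\{-1,1\}^d$. For each $\boldsymbol\sigma$, there are then an $n^\sigma\in L^2_+$ and a diagonal matrix $\Theta^\sigma$ with entries in $[-1,1]$ such that

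$$
\mathbb E|n^\sigma-y|^{\mathsf q}<Q+\epsilon,\qquad \mathbb E[n^\sigma\mathbf R]-\mathbf 1-\Theta^\sigma\,\mathbb E\mathbf c=\delta\boldsymbol\sigma .
$$

Put $\mathbf x_T^\sigma=\hat{\mathbb E}[n^\sigma\mathbf R]-\mathbf 1-\Theta^\sigma\,\hat{\mathbb E}\mathbf c$. The values $n^\sigma(s_t)$ are feasible for $v_T(\mathbf x^\sigma_T)$. By the ergodic theorem, $\mathbf x_T^\sigma\to\delta\boldsymbol\sigma$ almost surely and $\hat{\mathbb E}|n^\sigma-y|^{\mathsf q}<Q+\epsilon$ wpa1. So, wpa1, the convex set $\{\mathbf x:v_T(\mathbf x)<Q+\epsilon\}$ meets every open orthant.

Any such convex set contains the origin. Indeed, join two of its points whose signs differ only in the last entry. The segment crosses the hyperplane $x_d=0$ with the other signs unchanged. The section of the set by this hyperplane therefore meets every open orthant of $\mathbb R^{d-1}$, and induction on $d$ applies.

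**Claim 2:** For every $\gamma>0$, we have $Q_T\ge Q-\gamma$ wpa1.

*Proof of Claim 2:* Fix $\epsilon>0$ and let $G=\{Q_T<Q+\epsilon\}$, so that $\Pr(G)\to1$ by Claim 1. Let $(\hat n_t)_{t=1}^T$ be the minimizer of (2) with smallest norm on $G$, and let it be zero off $G$.[^2] In both cases,

$$
0\le\hat n_t\le T,\qquad \big|\hat{\mathbb E}[\hat n\mathbf R]-\mathbb I[G]\mathbf 1\big|\le\hat{\mathbb E}\mathbf c .
\tag{A1}
$$

Draw $\tau$ uniformly from $\{1,\ldots,T\}$, independently of the data, and define a function $N$ of the state by

$$
N(s_\tau)=\mathbb E[\hat n_\tau\mid s_\tau].
$$

The state $s_\tau$ has the stationary distribution. Since $0\le N\le T$, we have $N\in L^2_+$. Moreover,

$$
\mathbb E[N\mathbf R]=\mathbb E[\hat n_\tau\mathbf R_\tau]=\mathbb E\big[\hat{\mathbb E}[\hat n\mathbf R]\big].
$$

Taking expectations in (A1) gives $|\mathbb E[N\mathbf R]-\Pr(G)\mathbf 1|\le\mathbb E\mathbf c$. Thus $N$ is feasible for $v(-\Pr(G^c)\mathbf 1)$, and the conditional Jensen inequality yields

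$$
v\big(-\Pr(G^c)\mathbf 1\big)\le\mathbb E|N-y|^{\mathsf q}\le\mathbb E|\hat n_\tau-y_\tau|^{\mathsf q}=\mathbb E[Q_T;G]+\mathbb E\big[|y_\tau|^{\mathsf q};G^c\big].
\tag{A2}
$$

The left side tends to $Q$ by continuity of $v$. The last term tends to zero, because $\Pr(G^c)\to0$ and $|y_\tau|^{\mathsf q}$ has the same integrable distribution for every $T$. Hence $\mathbb E[Q_T;G]\ge Q-o(1)$. Since $Q+\epsilon-Q_T$ is positive on $G$, Markov's inequality gives

$$
\gamma\Pr(Q_T<Q-\gamma)\le\mathbb E[Q+\epsilon-Q_T;G]\le\epsilon+o(1).
$$

As $\epsilon$ is arbitrary, the claim follows.

[^2]: This is a Borel function of the data. Let $V(n)$ be the squared distance from $\hat{\mathbb E}[n\mathbf R]-\mathbf 1$ to the box $[-\hat{\mathbb E}\mathbf c,\hat{\mathbb E}\mathbf c]$. The strictly convex function $\hat{\mathbb E}|n-y|^{\mathsf q}+\|n\|^2/i+jV(n)$ has a unique minimizer on $[0,T]^T$, which is therefore continuous in the data. On the closed set of data for which (2) is feasible, letting $j\to\infty$ and then $i\to\infty$ gives the minimizer of (2) with smallest norm.

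**Claim 3:** $Q$ is continuous, and $\Delta_T\equiv\sup_{\boldsymbol\eta\in H}|Q_T(\boldsymbol\eta)^{1/\mathsf q}-Q(\boldsymbol\eta)^{1/\mathsf q}|\to_p0$.

*Proof of Claim 3:* The quantity $Q(\boldsymbol\eta)^{1/\mathsf q}$ is the $L^{\mathsf q}$ distance from $\mathbf f'\boldsymbol\eta$ to a nonempty set that does not depend on $\boldsymbol\eta$. It is therefore Lipschitz in $\boldsymbol\eta$ with constant $(\mathbb E\|\mathbf f\|^{\mathsf q})^{1/\mathsf q}$. When (2) is feasible, the same holds for $Q_T^{1/\mathsf q}$ with $\hat{\mathbb E}$ in place of $\mathbb E$. So both functions have Lipschitz constant $C=1+(\mathbb E\|\mathbf f\|^{\mathsf q})^{1/\mathsf q}$ wpa1. Claims 1 and 2 give convergence in probability at each point of a finite $\delta$-net of $H$. Hence $\Delta_T\le2C\delta+o_p(1)$ for every $\delta>0$, which proves the claim.

We can now finish. Continuity of $Q$ ensures that $\boldsymbol\eta^\star$ exists. Since $Q_T(\hat{\boldsymbol\eta})\le Q_T(\boldsymbol\eta^\star)$ whenever (2) is feasible, wpa1

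$$
Q(\hat{\boldsymbol\eta})^{1/\mathsf q}\le Q(\boldsymbol\eta^\star)^{1/\mathsf q}+2\Delta_T,
$$

which proves (i).

If $\boldsymbol\eta^\star$ is the only minimizer, then $Q-Q(\boldsymbol\eta^\star)$ is bounded away from zero on the compact set $\{\boldsymbol\eta\in H:\|\boldsymbol\eta-\boldsymbol\eta^\star\|\ge\epsilon\}$. So (i) gives $\hat{\boldsymbol\eta}\to_p\boldsymbol\eta^\star$. For each $k$ with $\eta_k^\star\ne0$, it follows that $\hat\eta_k\ne0$ wpa1, which forces $\hat\chi_k=1$. This proves (ii).

Finally, if $\sum_k\chi^\star_k=k_{\max}$, then $\hat{\boldsymbol\chi}\ge\boldsymbol\chi^\star$ and $\sum_k\hat\chi_k\le k_{\max}$ together imply $\hat{\boldsymbol\chi}=\boldsymbol\chi^\star$. This proves (iii). ■

### A.3 An Economy with a Slack Allowance

This example plays no part in the proof of Theorem 1.

**Proof of Proposition 1.** Let the state be i.i.d. on $\{1,2,3\}$ with probabilities $(\frac12,\frac14,\frac14)$, and let the risk-free bond be the only asset. BCCG's constraint qualification holds because $\{\mathbb En-1:n\in L^2_+\}=[-1,\infty)$. Take two factors, with values $(2,-1,-1)$ and $(0,1,-1)$ across the states. They span the vectors $y$ with $\sum_iy_i=0$. Set $k_{\max}=2$ and take any $\mathsf b\ge1$.

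Consider any positive state probabilities with $p_1>\max(p_2,p_3)$, and put $S=\sum_i1/p_i$. If $n\ge0$, $\sum_ip_in_i=1$, and $\sum_iy_i=0$, the Cauchy–Schwarz inequality gives

$$
S\sum_ip_i(n_i-y_i)^2\ \ge\ \Big(\sum_in_i\Big)^2\ \ge\ \frac1{p_1^2}.
$$

Equality holds throughout exactly when $n=(1/p_1,0,0)$ and $n_i-y_i=\alpha/p_i$, where $\alpha=1/(p_1S)$. The unique optimal loadings are thus

$$
\eta_1=\frac{1-\alpha}{2p_1},\qquad \eta_2=\frac\alpha2\Big(\frac1{p_3}-\frac1{p_2}\Big).
\tag{A3}
$$

In the population, $\boldsymbol\eta^\star=(\frac45,0)$ and $\boldsymbol\chi^\star=(1,0)$.

In the sample, averaging $n_t$ over dates that share a state preserves feasibility and does not raise the objective. So, wpa1, $\hat{\boldsymbol\eta}$ is given by (A3) at the empirical frequencies $\hat p_i$. By the central limit theorem, $\Pr(\hat p_2=\hat p_3)\to0$. Hence $\hat\eta_2\ne0$ wpa1, and every solution then has $\hat\chi_2=1$. ■
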